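\documentclass{article}
\usepackage{amsthm,mathrsfs,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{A Short Proof of $\sqrt n$-Consistency for the Generalized Fast Gradient Sign Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

\begin{document}

\maketitle

\begin{abstract}
The Generalized Fast Gradient Sign Method (FGSM) fits a Generalized Linear Model to adversarial examples whose size is set by a penalty function. The main theorem of \citet{zuo} states that its objective has a $\sqrt n$-consistent local maximizer. This paper gives a short proof. Four elementary inequalities bound the increment of the objective in terms of the ordinary log-likelihood at a midpoint, after which only the Law of Large Numbers and Markov's inequality are needed. Changes in the signs of the residuals are never estimated, so the two hypotheses that controlled them can be removed. For the $\mathscr L_\gamma$ and SCAD penalties, the same bound shows that every global maximizer is $\sqrt n$-consistent. Two assumptions used tacitly in the original proof are made explicit, with examples showing that neither can be omitted.
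\end{abstract}

\section{Introduction}\label{sec:introduction}

The Fast Gradient Sign Method (FGSM) of \citet{goodfellow} trains a model on perturbed inputs, each coordinate being moved by $\lambda_n$ in the direction that worsens the fit. For a 1-layer network with sigmoid activation and labels $y_i\in\{0,1\}$, the resulting objective is
\begin{equation}\label{eq:logit}
Q_n(\beta)=-\sum_{i=1}^n\log\bigl[1+\exp\{p_{\lambda_n}(\beta)-(2y_i-1)\bx_i^T\beta\}\bigr],
\end{equation}
with $p_{\lambda_n}(\beta)=\lambda_n\|\beta\|_1$. \citet{zuo} extended the construction to other penalties and to Generalized Linear Models, under the name \textit{Generalized FGSM}. The main result there, Theorem 1, is that $Q_n$ has a local maximizer within $O_p(n^{-1/2})$ of the true parameter $\beta_0$.

The difficulty is that, in general, the direction of each perturbation is the sign of a residual, which changes with $\beta$. The objective need not be concave or even continuous. Zuo splits its increment into four sums, expands each one, and imposes two conditions to make the sign changes negligible. I know of no other proof for general penalties. The closest later work is \citet{xiehuoA}, who obtain the limit distribution of the exact min--max estimator over a compact parameter set by expanding the worst-case loss. That problem is convex, and its penalty is a norm. For the min--max estimator in linear regression, where the objective has a closed form, \citet{ribeiro} and \citet{xiehuoB} prove finite-sample error bounds.

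A rate of convergence requires only an upper bound on $Q_n(\beta)-Q_n(\beta_0)$. To get one, I use the fact that the FGSM step is, up to a second-order error, at least as damaging as any other step of the same or smaller size. It can therefore be replaced by a step whose direction does not depend on $\beta$. Concavity at the midpoint of $\beta$ and $\beta_0$ then cancels that step, and the unperturbed log-likelihood remains.

Several ingredients are borrowed. The first-order equivalence of adversarial training and gradient penalization is well known; see \citet{simon}. Comparing the objective on a sphere with its value at the center is the argument of \citet{fanli}, which Zuo also follows. Averaging a candidate with the truth is a familiar device in likelihood theory \citep{geer}. Passing from a sphere to its exterior by concavity is as in \citet{hjort}. The contribution here is inequality (\ref{eq:key}) and the proof it permits, which relies on no result from these works.

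Section \ref{sec:theory} defines the estimator, proves the convergence rate (Theorem \ref{th:rate}), extends it to global maximizers (Theorem \ref{th:global}), and checks that the original theorem is covered. Section \ref{sec:examples} treats linear and logistic regression, and Section \ref{sec:disc} concludes.

\section{Generalized FGSM Estimation}\label{sec:theory}

\subsection{Model Set-up}

The observations $(\bx_i,y_i)\in\mathbb R^p\times\mathbb R$ are i.i.d., with $p$ fixed. Given $\bx_i$, the response has density $\exp\{y\theta-b(\theta)+c(y,\phi)\}$ at $\theta=\bx_i^T\beta_0$. Thus $b$ is convex, and the errors $\epsilon_i=y_i-b'(\bx_i^T\beta_0)$ satisfy
\begin{equation}\label{eq:moments}
E(\epsilon_i\mid\bx_i)=0,\qquad E(\epsilon_i^2\mid\bx_i)=b''(\bx_i^T\beta_0).
\end{equation}
Write $l_i(t)=y_it-b(t)$, and let $e_i=l_i'(\bx_i^T\beta)$ be the residual at $\beta$. The log-likelihood and the Generalized FGSM objective are
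\[
L_n(\beta)=\sum_{i=1}^nl_i(\bx_i^T\beta),\qquad
Q_n(\beta)=\sum_{i=1}^nl_i\bigl(\bx_i^T\beta-\sign(e_i)\,p_{\lambda_n}(\beta)\bigr),
\]
where $\sign(0)=0$ and $p_\lambda(\beta)=\sum_jp_\lambda(\beta_j)$. As usual, a penalty function is continuous, nonnegative and zero at the origin. Examples are the $\mathscr L_\gamma$ penalty $\lambda|t|^\gamma$ with $\gamma>0$, and the SCAD penalty, which is even and has derivative $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$, with $a>2$ fixed.

Throughout, $r_n=n^{-1/2}$ and $\|\cdot\|$ is the Euclidean norm. Probabilities are read as outer probabilities where measurability is in question.

\subsection{Asymptotic Theory}\label{sec:asymth}

Theorem \ref{th:rate} is the main result. Its second condition is a one-sided consequence of the penalty assumptions used by Zuo, as Section \ref{sec:compare} verifies.

\begin{theorem}\label{th:rate}
(Convergence Rate)

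Assume:
\begin{enumerate}
\item $M=E[b''(\bx_1^T\beta_0)\bx_1\bx_1^T]$ is finite and positive definite.
\item There is a constant $A>0$ such that, for each $C\geq1$ and all sufficiently large $n$ (depending on $C$),
\begin{equation}\label{eq:pen}
p_{\lambda_n}(\beta_0)\leq Ar_n,\qquad
\sup_{\|\bu\|=C}\bigl[p_{\lambda_n}(\beta_0)-p_{\lambda_n}(\beta_0+r_n\bu)\bigr]\leq ACr_n^2.
\end{equation}
\item $b''$ is continuous and bounded above by a constant $B$.
\end{enumerate}
Then there is a sequence $\hat\beta_n$ with $\sqrt n(\hat\beta_n-\beta_0)=O_p(1)$ that is a local maximizer of $Q_n$ with probability tending to one.
\end{theorem}

\begin{proof}
\textit{Step 1: a deterministic bound.} Let $q=p_{\lambda_n}(\beta)$ and $q_0=p_{\lambda_n}(\beta_0)$. I claim that, for every $\beta$,
\begin{equation}\label{eq:key}
\begin{aligned}
Q_n(\beta)-Q_n(\beta_0)\leq{}&2\Bigl[L_n\Bigl(\frac{\beta+\beta_0}2\Bigr)-L_n(\beta_0)\Bigr]\\
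&+(q_0-q)_+\sum_{i=1}^n|\epsilon_i|+\frac32nBq_0^2.
\end{aligned}
\end{equation}
Fix an observation and drop its index. Since $-B\leq l''\leq0$,
\begin{equation}\label{eq:tangent}
l(z)+k\,l'(z)-\tfrac B2k^2\leq l(z+k)\leq l(z)+k\,l'(z)\qquad(z,k\in\mathbb R).
\end{equation}
Put $t=\bx^T\beta$ and $\theta=\bx^T\beta_0$, so that $l'(t)=e$ and $l'(\theta)=\epsilon$. Put $m=\min(q,q_0)$ and $h=m\sign(\epsilon)$. Then
\[
\begin{aligned}
l(t-q\sign(e))&\leq l(t)-q|e|\leq l(t)-he\leq l(t-h)+\tfrac B2q_0^2,\\
l(t-h)&\leq2\,l\bigl(\tfrac{t+\theta}2\bigr)-l(\theta+h),\\
-l(\theta+h)&\leq-l(\theta)-m|\epsilon|+\tfrac B2q_0^2,\\
-l(\theta-q_0\sign(\epsilon))&\leq-l(\theta)+q_0|\epsilon|+\tfrac B2q_0^2.
\end{aligned}
\]
The second line is concavity, and the others follow from (\ref{eq:tangent}) and $|h|\leq\min(q,q_0)$. Add the four lines and sum over the observations. Since $q_0-m=(q_0-q)_+$, this gives (\ref{eq:key}).

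\medskip
\textit{Step 2: the ordinary likelihood.} Let $w_\delta(\bx)=\min_{\|\bv\|\leq\delta}b''(\bx^T(\beta_0+\bv))$. As $\delta\downarrow0$, this increases to $b''(\bx^T\beta_0)$, so $E[w_\delta(\bx_1)\bx_1\bx_1^T]\to M$ by dominated convergence. Fix $\delta,\kappa>0$ with $E[w_\delta(\bx_1)\bx_1\bx_1^T]\succ4\kappa I$. By the Law of Large Numbers, the event
\[
\Omega_n=\Bigl\{\sum_{i=1}^nw_\delta(\bx_i)\bx_i\bx_i^T\succeq4\kappa nI\Bigr\}
\]
has probability tending to one. On it, $\nabla^2L_n\preceq-4\kappa nI$ throughout the ball $\|\beta-\beta_0\|\leq\delta$. Hence, with $W_n=r_n\nabla L_n(\beta_0)=r_n\sum_i\epsilon_i\bx_i$,
\begin{equation}\label{eq:lik}
2[L_n(\beta_0+r_n\bu/2)-L_n(\beta_0)]\leq W_n^T\bu-\kappa\|\bu\|^2\qquad(r_n\|\bu\|\leq\delta).
\end{equation}
Combining (\ref{eq:pen}), (\ref{eq:key}) and (\ref{eq:lik}), for each $C\geq1$ and all large $n$ we have on $\Omega_n$
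\begin{equation}\label{eq:sphere}
\sup_{\|\bu\|=C}Q_n(\beta_0+r_n\bu)-Q_n(\beta_0)\leq C(Z_n-\kappa C),
\end{equation}
where $Z_n=\|W_n\|+\frac An\sum_i|\epsilon_i|+\frac32BA^2$. By (\ref{eq:moments}), $E\|W_n\|^2=\tr M$ and $E\epsilon_1^2\leq B$, so $K=\sup_nEZ_n$ is finite.

\medskip
\textit{Step 3: the maximizer.} The $i$th summand of $Q_n$ is continuous wherever $e_i\neq0$. Where $e_i=0$, it equals the global maximum of the concave function $l_i$. Thus $Q_n$ is upper semicontinuous and attains a maximum on every closed ball.

Let $C_n$ be the least positive integer $C$ such that $Q_n<Q_n(\beta_0)$ on the sphere $\|\beta-\beta_0\|=Cr_n$, and let $\hat\beta_n$ maximize $Q_n$ on the closed ball it bounds. This point is interior, so it is a local maximizer. If there is no such integer, set $C_n=\infty$ and $\hat\beta_n=\beta_0$. By (\ref{eq:sphere}) and Markov's inequality, for every positive integer $C$,
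\[
\limsup_nP(C_n>C)\leq\limsup_nP(Z_n\geq\kappa C)\leq\frac K{\kappa C}.
\]
Therefore $P(C_n=\infty)\to0$ and $\sqrt n\|\hat\beta_n-\beta_0\|\leq C_n=O_p(1)$.
\end{proof}

Because (\ref{eq:key}) holds on all of $\mathbb R^p$, it also locates the global maximizers.

\begin{theorem}\label{th:global}
(Global Maximizers)

In addition to the conditions of Theorem \ref{th:rate}, suppose that for all large $n$
\begin{equation}\label{eq:penglobal}
p_{\lambda_n}(\beta_0)-p_{\lambda_n}(\beta)\leq Ar_n\|\beta-\beta_0\|\qquad\text{for all }\beta\in\mathbb R^p.
\end{equation}
Then $Q_n$ has a global maximizer with probability tending to one, and every choice $\hat\beta_n$ of global maximizer satisfies $\sqrt n(\hat\beta_n-\beta_0)=O_p(1)$.
\end{theorem}

\begin{proof}
By (\ref{eq:key}), for large $n$ the increment $Q_n(\beta_0+r_n\bu)-Q_n(\beta_0)$ is at most
\[
G_n(\bu)=2[L_n(\beta_0+r_n\bu/2)-L_n(\beta_0)]+\frac{A\|\bu\|}n\sum_{i=1}^n|\epsilon_i|+\frac32BA^2.
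\]
This function is concave along each ray from the origin, and $G_n(\mathbf 0)\geq0$. Fix $C\geq1$. For large $n$, on $\Omega_n\cap\{Z_n<\kappa C\}$, eqn.~(\ref{eq:lik}) makes $G_n$ negative for $\|\bu\|=C$, and hence for $\|\bu\|\geq C$. On this event the global maximizers of $Q_n$ are exactly its maximizers on $\|\beta-\beta_0\|\leq Cr_n$, which exist by Step 3. The event has probability at least $1-K/(\kappa C)-o(1)$.
\end{proof}

\subsection{Comparison with the Original Conditions}\label{sec:compare}

Theorem 1 of \citet{zuo} lists four hypotheses:
\begin{enumerate}
\item[(a)] $M$ is finite.
\item[(b)] The quantities $\tau_n=\max_jp_{\lambda_n}(\beta_{0j})$, $p'_{\lambda_n}(\beta_{0j})$ for $\beta_{0j}\neq0$, and $r_n^{-1}p_{\lambda_n}(r_nu)$ for each $u$ are $O(r_n)$. (The proof there uses the bound on the derivatives in absolute value.)
\item[(c)] Uniformly on each sphere $\|\bu\|=C$, $E[\epsilon_1J_n]=o(r_n)$ and $E[\bx_1^T\bu\,J_n]=o(1)$, where $J_n=1\{0\leq\epsilon_1\leq r_n\bx_1^T\bu\}-1\{r_n\bx_1^T\bu\leq\epsilon_1\leq0\}$.
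\item[(d)] $b$ has three derivatives and $b''$ is bounded.
\end{enumerate}
The proof there uses two further assumptions without listing them. Its last step, in which $\bu^TM\bu$ dominates the other terms, requires $M$ to be positive definite. Its treatment of the term $D_{n,2}^1$ uses, uniformly for bounded $u$,
\begin{equation}\label{eq:tacit}
p_{\lambda_n}(\beta_{0j}+r_nu)-p_{\lambda_n}(\beta_{0j})=p'_{\lambda_n}(\beta_{0j})\,r_nu\,(1+o(1))\qquad(\beta_{0j}\neq0).
\end{equation}

These assumptions imply those of Theorem \ref{th:rate}. Conditions 1 and 3 are immediate. For condition 2, note first that $p_{\lambda_n}(\beta_0)\leq p\tau_n=O(r_n)$. In the difference $p_{\lambda_n}(\beta_0)-p_{\lambda_n}(\beta_0+r_n\bu)$, a coordinate with $\beta_{0j}=0$ contributes at most zero. By (\ref{eq:tacit}), any other coordinate contributes at most $2|p'_{\lambda_n}(\beta_{0j})|r_nC$ when $\|\bu\|=C$ and $n$ is large. With (b), this gives (\ref{eq:pen}). So Theorem \ref{th:rate} contains the original theorem. It does not use (c), the third derivative of $b$, or the bound on $p_{\lambda_n}(r_nu)$.

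For the usual penalties, one need not assume (\ref{eq:tacit}) at all.

\begin{proposition}\label{pp:pen}
Let $\tau_n=O(r_n)$. Suppose either that each $p_{\lambda_n}$ is even and concave on $[0,\infty)$, or that each is convex and $p'_{\lambda_n}(\beta_{0j})=O(r_n)$ whenever $\beta_{0j}\neq0$. Then (\ref{eq:pen}) and (\ref{eq:penglobal}) hold for some $A$. In particular, $\tau_n=O(r_n)$ alone suffices for SCAD and for every $\mathscr L_\gamma$ penalty.
\end{proposition}

\begin{proof}
It is enough to show, for each $z=\beta_{0j}$, that $p_{\lambda_n}(z)-p_{\lambda_n}(t)\leq O(r_n)|t-z|$ uniformly in $t$. This is trivial if $z=0$, so let $z\neq0$. In the convex case it is the tangent inequality. A nonnegative concave function on $[0,\infty)$ is nondecreasing and lies above its chords, so in the concave case
\[
p_{\lambda_n}(t)\geq p_{\lambda_n}(z)\min\{1,|t|/|z|\}\geq p_{\lambda_n}(z)-\tau_n|t-z|/|z|.
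\]
SCAD and $\mathscr L_\gamma$ with $\gamma\leq1$ fall under the concave case. For $\gamma>1$ the penalty is convex and $|p'_{\lambda_n}(z)|\leq\gamma\tau_n/|z|$.
\end{proof}

Both theorems therefore apply to $\mathscr L_\gamma$ with $\lambda_n=O(n^{-1/2})$. They apply to SCAD with $\lambda_n=O(n^{-1/4})$, since that penalty is at most $(a+1)\lambda_n^2/2$.

The next result explains why the tacit assumptions have to appear in some form in any correct statement.

\begin{proposition}\label{pp:needed}
Under (a)--(d), a $\sqrt n$-consistent local maximizer can fail to exist if either positive definiteness of $M$ or (\ref{eq:tacit}) is omitted.
\end{proposition}

\begin{proof}
Take logistic regression with a constant covariate and $\lambda_n=r_n$, so that $Q_n$ is given by (\ref{eq:logit}). Then (a) and (d) hold. So does (c), because $|\epsilon_1|$ is bounded away from zero and hence $J_n=0$ for large $n$.

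First let $\bx_i=(1,0)^T$ and $\beta_0=(1,1)^T$, with the $\mathscr L_1$ penalty. Both (b) and (\ref{eq:tacit}) hold. But $Q_n$ is strictly decreasing in $|\beta_2|$, so every local maximizer has $\beta_2=0$.

Next let $\bx_i=1$ and $\beta_0=1$, so that $M>0$. For $0<\lambda\leq1$ take
\[
p_\lambda(t)=\Bigl(\lambda+(|t|-1)\,\bigl||t|-1\bigr|\Bigr)_+.
\]
This penalty is nondecreasing in $|t|$. It satisfies (b), since $p_{\lambda_n}(1)=r_n$, $p'_{\lambda_n}(1)=0$, and $p_{\lambda_n}(r_nu)=0$ for large $n$. At $\beta=1+v$ with $|v|<n^{-1/4}$, it equals $q=r_n+v|v|\in(0,2r_n)$. Put $s_i=2y_i-1$ and $\tilde e_i=y_i-b'(\beta-s_iq)$. We have $|\tilde e_i-\epsilon_i|\leq(|v|+2r_n)/4$ and $s_i\epsilon_i\geq1-b'(1)>1/4$. So for large $n$ we have $s_i\tilde e_i\geq1/4$ on this whole interval, and
\[
Q_n'(\beta)=\sum_{i=1}^n\tilde e_i-2|v|\sum_{i=1}^ns_i\tilde e_i\leq\sum_{i=1}^n\epsilon_i+\frac{\sqrt n}2.
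\]
By the Central Limit Theorem, the probability that the right side is negative has a positive limit. On that event there is no local maximizer with $|\beta-\beta_0|<n^{-1/4}$.
\end{proof}

\section{Examples}\label{sec:examples}

With (c) removed, the only things to check in a particular model are the conditions on $b''$ and $M$.

\subsection{Linear Regression}

\begin{theorem}\label{th:lr}
Let $y_i=\bx_i^T\beta_0+\epsilon_i$, with $\epsilon_i\sim N(0,\sigma^2)$ independent of $\bx_i$, and let $E\bx_1\bx_1^T$ be finite and positive definite. Under (\ref{eq:pen}), the conclusion of Theorem \ref{th:rate} holds. If (\ref{eq:penglobal}) also holds, so does the conclusion of Theorem \ref{th:global}.
\end{theorem}

\begin{proof}
Here $b(\theta)=\theta^2/2$, so $B=1$ and $M=E\bx_1\bx_1^T$. The variance in (\ref{eq:moments}) acquires a factor $\sigma^2$, which changes only the constant $K$.
\end{proof}

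In this model,
\[
Q_n(\beta)=\frac12\sum_{i=1}^ny_i^2-\frac12\sum_{i:\,e_i\neq0}\bigl(|e_i|+p_{\lambda_n}(\beta)\bigr)^2.
\]
The objective jumps upward wherever a residual vanishes and the penalty is positive. This is why Step 3 uses semicontinuity.

\subsection{Logistic Regression}

\begin{theorem}\label{th:logit}
In the logistic model, let $E[\|\bx_1\|^2\exp(-|\bx_1^T\beta_0|)]<\infty$, and suppose that no proper linear subspace contains $\bx_1$ almost surely. Under (\ref{eq:pen}), the conclusion of Theorem \ref{th:rate} holds. If (\ref{eq:penglobal}) also holds, so does the conclusion of Theorem \ref{th:global}.
\end{theorem}

\begin{proof}
For $b(\theta)=\log(1+\exp\theta)$ we have $0<b''(\theta)\leq\exp(-|\theta|)$. Hence $b''$ is bounded, and $M$ is finite and positive definite.
\end{proof}

The corresponding result of \citet{zuo} assumes $E[\|\bx_1\|^2(1+\exp|\bx_1^T\beta_0|)]<\infty$ in order to verify (c). Theorem \ref{th:logit} shows that the rate does not require light tails.

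With heavy tails, the quadratic expansion can fail altogether, although the upper bound (\ref{eq:lik}) remains valid. Let $P(S_i>s)=s^{-3/2}$ for $s\geq1$, and take $\bx_i=(2\log S_i,S_i)^T$, $\beta_0=(1,0)^T$ and the zero penalty. Theorem \ref{th:logit} applies. Hypothesis (c) holds too, by dominated convergence, because $E\|\bx_1\|<\infty$, $\epsilon_1\neq0$ and $|J_n|\leq1\{|\epsilon_1|\leq Cr_n\|\bx_1\|\}$. For $\bu=(0,-1)^T$ and $\theta_i=2\log S_i$, the increment $Q_n(\beta_0+r_n\bu)-Q_n(\beta_0)$ equals $W_n^T\bu-\sum_id_i$, where
\[
d_i=b(\theta_i-r_nS_i)-b(\theta_i)+r_nS_i\,b'(\theta_i)\geq\bigl(r_nS_i/2-\log(1+S_i^2)\bigr)_+.
\]
Since $\max_iS_i$ has exact order $n^{2/3}$ in probability, the increment tends to $-\infty$ in probability. Thus the quadratic expansion in the original proof is not available for every model that the theorem covers.

\section{Conclusions and Discussion}\label{sec:disc}

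Inequality (\ref{eq:key}) reduces the $\sqrt n$-consistency of Generalized FGSM to a curvature bound for the ordinary log-likelihood. At distance $C/\sqrt n$ from $\beta_0$, the perturbation contributes at most a linear function of $C$, while the likelihood loses a multiple of $C^2$. This proves the main theorem of \citet{zuo} without its conditions on residual signs, and extends it to global maximizers for every penalty named in that paper.

The argument is one-sided and does not identify a limit distribution. The separate weak limit and weak oracle statements of \citet{zuo} are not reproved here. By the last example, a quadratic limit of the objective needs an assumption beyond those that give the rate. For norm perturbations of the min--max estimator, limit distributions are given by \citet{xiehuoA}.

\end{document}
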